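\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\wto}{\stackrel{w}{\longrightarrow}}
\newcommand{\topic}[1]{\par\bigskip\noindent{\it #1}\par\nopagebreak\smallskip}
\newenvironment{pf}{\par\noindent{\sc Proof}: }{\hfill$\square$\par\medskip}

\begin{document}
\begin{center}
{\large\bf Short proofs for the polynomial volume model\\ in manifold estimation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
{\small Suppose that the parallel volume of a compact set $S\subset{\mathbb R}^d$ is a polynomial in the radius, and that we observe the distances to $S$ from uniform points in a surrounding band. Berrendero, Cholaquidis, Cuevas and Fraiman (2014) obtained from such data explicit, asymptotically normal moment estimators of the boundary measure ($d=2,3$) and of the integrated mean curvature ($d=3$). For $d=2$ they also found that maximum likelihood is asymptotically efficient and that the moment estimator is not integrable.

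We give short proofs of all these results, with the same hypotheses and constants. In a suitable basis of polynomials the moment equations are diagonal, and each estimator is a ratio of two sample means. This one formula gives both the normal limit and the lack of a finite mean, in any dimension. For maximum likelihood it is enough to look at the sign of the score. The argument also closes a gap in the original proof of non-integrability.}

\medskip
\noindent{\footnotesize{\bf AMS 2020 Subject Classification}: 62F10, 62F12.}

\noindent{\footnotesize{\bf Key words and phrases}: Boundary measure; volume function; dual basis; ratio estimator; monotone estimating equation.}

\section{Introduction}

\topic{Some background: sets with polynomial volume}

Let $S\subset{\mathbb R}^d$, $d\geq2$, be compact and non-empty. Write $B(S,r)$ for the set of points within distance $r$ of $S$, $\mu$ for Lebesgue measure and $\omega_d$ for the volume of the unit ball. By Federer (1959), the {\it volume function} $V(r)=\mu(B(S,r))$ is a polynomial near zero whenever $S$ has positive reach. Its coefficients include the volume and the boundary measure of $S$.

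Berrendero et al.\ (2014), henceforth BCCF, used this polynomial structure to turn the estimation of the boundary measure into a parametric problem. Later, Cuevas and Pateiro-L\'opez (2018) estimated the coefficients from points drawn inside $S$, and Cholaquidis et al.\ (2024) estimated the length of the interval on which $V$ is a polynomial. See Cholaquidis (2026) for recent geometric results. These later works address other questions, and we know of no proofs of the results of BCCF other than the original ones.

\topic{The sampling model}

As in BCCF, we assume throughout that, for a known $R>0$,
\begin{equation}\label{pv}
V(r)=\mu(S)+a_1r+\cdots+a_dr^d,\quad 0\leq r<R,\qquad a_d=\omega_d.
\end{equation}
The unknown parameters are $a_1,\ldots,a_{d-1}$. Here $a_1=L_0$ is the boundary measure and, for $d=3$, $a_2=M$ is interpreted as the integrated mean curvature. The data $D_1,\ldots,D_n$ are iid copies of the distance $D$ to $S$ from a uniform point of $B(S,R)\setminus S$. A bar denotes a sample mean, and $\wto$ denotes convergence in law.

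\topic{What is simplified, and where the tools come from}

The main finding of BCCF is that the natural estimators are asymptotically normal (their Theorems 1--3) and yet can fail to be integrable (their Proposition 4). We prove all four statements, keeping the numbering of the theorems.

BCCF solve the moment equations separately for $d=2$ and $d=3$ and then expand each solution, computing derivatives up to second order. We replace both arguments by one exact identity, valid for every $d$. For maximum likelihood, they verify the six regularity conditions of a general efficiency theorem. We need no such theorem. The only limit theorems used below are the law of large numbers, the central limit theorem and Slutsky's lemma, and all the variables we average are bounded.

The devices themselves are classical. Estimating mixture weights through a dual basis goes back at least to Robbins (1964); see also Provost (2005) for the link between moment matching and orthogonal polynomials. The linearization of a ratio is standard in survey sampling (Cochran, 1977, Ch.\ 6). Reading the law of an estimator from the sign of a monotone estimating function is the method of Huber (1964). Lemma \ref{pole} is a version of a familiar fact about ratios; see Piegorsch and Casella (1985) and Daly et al.\ (2012). Our contribution is to show that these devices settle the present model directly.

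\topic{The structure of this paper}

Section 2 sets up the dual basis. Section 3 contains the limit theorems and Section 4 the infinite expectations. Section 5 comments on the scope of the proofs.

\section{Some preliminaries. The volume function and a dual basis}

The set of points at distance exactly $R$ from $S$ is Lebesgue null. Indeed, each of its points lies on the boundary of an open ball disjoint from it, so it has no density points. Thus (\ref{pv}) also holds at $r=R$. Since $\PP\{D\leq r\}=(V(r)-\mu(S))/(V(R)-\mu(S))$, the variable $U=D/R$ has density
\begin{equation}\label{dens}
\varphi(u)=\sum_{k=1}^d\lambda_k\,ku^{k-1},\quad 0<u<1,\qquad
\lambda_k=\frac{a_kR^k}{\sum_{j=1}^d a_jR^j}.
\end{equation}
This is the mixture representation noted in BCCF. We do not assume that the weights are nonnegative. They satisfy $\sum_k\lambda_k=1$ and $\lambda_d\neq0$. Conversely, any real vector with these two properties arises from exactly one real vector $(a_1,\ldots,a_{d-1})$, namely
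\begin{equation}\label{inv}
a_k=c_k\lambda_k/\lambda_d,\qquad\mbox{where } c_k=\omega_dR^{d-k}.
\end{equation}

The functions $ku^{k-1}$, $1\leq k\leq d$, form a basis of the space $\Pi$ of polynomials of degree less than $d$. Let $q_1,\ldots,q_d\in\Pi$ be the dual basis for the inner product of $L^2(0,1)$, so that
$$
\int_0^1q_j(u)\,ku^{k-1}\,du=\delta_{jk}.
$$
Then
\begin{equation}\label{dual}
\E q_k(U)=\lambda_k\qquad\mbox{and}\qquad q_1+\cdots+q_d=1.
\end{equation}
The second identity holds because both sides have inner product $1$ with every $ku^{k-1}$. We write $U_i=D_i/R$ and $\bar q=n^{-1}\sum_iq(U_i)$ for $q\in\Pi$.

\section{Statistical results: the estimators and their limit laws}

\topic{The method of moments in any dimension}

The moment estimators $\tilde a_1,\ldots,\tilde a_{d-1}$ solve the equations $\overline{D^s}=\E(D^s)$, $1\leq s<d$, where the right-hand sides are computed from (\ref{dens}) as functions of the parameters. As in BCCF, no sign constraint is placed on the solution.

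\begin{proposition}\label{ratio}
Almost surely, the moment equations have the unique solution
\begin{equation}\label{est}
\tilde a_k=c_k\,\bar q_k/\bar q_d,\qquad 1\leq k<d.
\end{equation}
Moreover, $\tilde a_k\to a_k$ almost surely and
$$
\sqrt n(\tilde a_k-a_k)\wto N(0,\Var\psi_k(U)),\qquad\mbox{where }\psi_k=(c_kq_k-a_kq_d)/\lambda_d.
$$
\end{proposition}

\begin{pf}
The moment equations say that every $q\in\Pi$ has the same mean in the sample as in the fitted model. It suffices to impose this on the basis $q_1,\ldots,q_d$, so by (\ref{dual}) they say that the fitted weights are $\bar q_1,\ldots,\bar q_d$. These add up to one. Also $\bar q_d\neq0$ almost surely, as it is a non-zero polynomial in $U_1,\ldots,U_n$. Now (\ref{inv}) gives (\ref{est}), and therefore
$$
\tilde a_k-a_k=\frac{\lambda_d}{\bar q_d}\,\bar\psi_k.
$$
By (\ref{inv}) and (\ref{dual}), $\E\psi_k(U)=0$ and $\E q_d(U)=\lambda_d\neq0$. Hence $\bar\psi_k\to0$ and $\lambda_d/\bar q_d\to1$ almost surely. The central limit theorem for $\bar\psi_k$ and Slutsky's lemma finish the proof.
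\end{pf}

To obtain Theorems 1 and 3 of BCCF it remains only to write down the $q_k$. Their duality relations can be checked from $\int_0^1u^s\,ku^{k-1}du=k/(k+s)$.

\topic{The two-dimensional case}

\begin{theorem}\label{mom2}
Let $d=2$. The moment estimator of $L_0$ is
$$
\tilde L_0=\frac{2\pi R}{3}\,\frac{2R-3\bar D}{2\bar D-R},
$$
and $\sqrt n(\tilde L_0-L_0)\wto N(0,\sigma^2)$, where
$$
\sigma^2=(L_0+\pi R)^2\left[3\left(1+\frac{L_0}{\pi R}\right)^2-1\right].
$$
\end{theorem}

\begin{pf}
Apply Proposition \ref{ratio} with $q_1=4-6u$, $q_2=6u-3$ and $c_1=\pi R$. Since $\varphi(u)=1+\lambda_2(2u-1)$, symmetry about $1/2$ gives $\E[q_2(U)^2]=\int_0^1q_2^2=3$. As $\lambda_2\psi_1=\pi R-(L_0+\pi R)q_2$, the variance is $(L_0+\pi R)^2(3-\lambda_2^2)/\lambda_2^2$. Finally, $1/\lambda_2=1+L_0/(\pi R)$.
\end{pf}

We turn to maximum likelihood, for which the parameter space in BCCF is $(0,\infty)$. The density of $D$ is $(L_0+2\pi r)/(L_0R+\pi R^2)$ on $(0,R)$, so the averaged log-likelihood is
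$$
\ell(L)=\frac1n\sum_{i=1}^n\log\frac{L+2\pi D_i}{LR+\pi R^2}.
$$
Almost surely it extends continuously to $[0,\infty]$. We maximize it there, so that the estimator is defined even when the likelihood equation has no positive root.

\begin{theorem}\label{mle}
Let $d=2$ and $L_0>0$. Almost surely, $\ell$ has a unique maximizer $\widehat L_0\in[0,\infty]$. With probability tending to one, it is the unique root in $(0,\infty)$ of
\begin{equation}\label{le}
\frac1n\sum_{i=1}^n\frac1{L+2\pi D_i}=\frac1{L+\pi R}.
\end{equation}
Furthermore, $\sqrt n(\widehat L_0-L_0)\wto N(0,1/I)$, where $I$ is the Fisher information,
\begin{equation}\label{fisher}
I=\frac1{L_0+\pi R}\left[\frac1{2\pi R}\log\left(1+\frac{2\pi R}{L_0}\right)-\frac1{L_0+\pi R}\right].
\end{equation}
\end{theorem}

\begin{pf}
Note that $\ell'(L)$ is the left side of (\ref{le}) minus the right side. We use twice the identity
\begin{equation}\label{rec}
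\frac1{b+h}=\frac1b-\frac h{b^2}+\frac{h^2}{b^2(b+h)}.
\end{equation}
First put $Y_i=\pi(2D_i-R)$ and take $b=L+\pi R$, $h=Y_i$. This gives
\begin{equation}\label{mono}
(L+\pi R)^2\,\ell'(L)=\frac1n\sum_{i=1}^n\frac{Y_i^2}{L+2\pi D_i}-\bar Y,
\end{equation}
which is almost surely strictly decreasing in $L>0$. So $\ell'$ has at most one zero, where it passes from positive to negative. Hence the maximizer is unique, it is the only positive root of (\ref{le}) whenever $0<\widehat L_0<\infty$, and
\begin{equation}\label{sign}
\widehat L_0\leq L\iff\ell'(L)\leq0,\qquad 0<L<\infty.
\end{equation}

The bounded variable $Z=1/(L_0+2\pi D)$ satisfies
$$
\E Z=\frac1{L_0+\pi R},\qquad \E(Z^2)=\frac{\log(1+2\pi R/L_0)}{2\pi R(L_0+\pi R)}.
$$
Thus the score of one observation is $Z-\E Z$, and the Fisher information $I=\Var Z>0$ is given by (\ref{fisher}). Now fix $x\in{\mathbb R}$ and use (\ref{rec}) with $h=x/\sqrt n$, taking $b=L_0+2\pi D_i$ and $b=L_0+\pi R$. Since $b\geq L_0$, the last term of (\ref{rec}) is $O(1/n)$ uniformly in the sample. Therefore
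$$
\sqrt n\,\ell'\Big(L_0+\frac x{\sqrt n}\Big)=\sqrt n(\bar Z-\E Z)-x\big(\overline{Z^2}-(\E Z)^2\big)+O(n^{-1/2}),
$$
which converges in law to $N(-xI,I)$. By (\ref{sign}),
$$
\PP\{\sqrt n(\widehat L_0-L_0)\leq x\}\longrightarrow\Phi(x\sqrt I),
$$
where $\Phi$ is the standard normal distribution function. This is the stated limit. In particular, $\widehat L_0$ is consistent and $\PP\{0<\widehat L_0<\infty\}\to1$.
\end{pf}

\topic{The three-dimensional case}

\begin{theorem}\label{mom3}
Let $d=3$. The moment estimators are $\tilde L_0=g_1(\bar D,\overline{D^2})$ and $\tilde M=g_2(\bar D,\overline{D^2})$, where
\begin{align*}
g_1(x,y)&=\frac{2\pi R^2}5\,\frac{3R^2-12Rx+10y}{R^2-6Rx+6y},\\
g_2(x,y)&=-\frac{4\pi R}5\,\frac{3R^2-16Rx+15y}{R^2-6Rx+6y}.
\end{align*}
With the gradients evaluated at $(\E D,\E(D^2))$,
\begin{align*}
\sqrt n(\tilde L_0-L_0)&\wto N(0,\nabla g_1^t\,\Sigma\,\nabla g_1),\\
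\sqrt n(\tilde M-M)&\wto N(0,\nabla g_2^t\,\Sigma\,\nabla g_2).
\end{align*}
Here $\Sigma$ is the covariance matrix of $(D,D^2)$. In terms of $l=L_0$, $m=MR$, $p=\pi R^2$ and $W=3l+3m+4p$, its entries are
{\small\begin{align*}
\Var D&=\frac{R^2}{20W^2}\,(15l^2+10m^2+12p^2+30lm+44lp+24mp),\\
\Cov(D,D^2)&=\frac{R^3}{20W^2}\,(15l^2+12m^2+16p^2+32lm+48lp+30mp),\\
\Var(D^2)&=\frac{R^4}{700W^2}\,(560l^2+525m^2+768p^2+1260lm+1920lp+1360mp).
\end{align*}}
\end{theorem}

\begin{pf}
Apply Proposition \ref{ratio} with $c_1=4\pi R^2/3$, $c_2=4\pi R/3$ and
$$
q_1=3(3-12u+10u^2),\quad q_2=-6(3-16u+15u^2),\quad q_3=10(1-6u+6u^2).
$$
This gives the estimators and their normal limits. To put the variances in the stated form, write $g_k=G_k/H$, where $G_k$ and $H$ are the affine functions with $G_k(D,D^2)=c_kq_k(U)$ and $H(D,D^2)=q_3(U)$. At $(\E D,\E(D^2))$ we have $H=\lambda_3$ and $g_k=a_k$, so $\nabla g_k=(\nabla G_k-a_k\nabla H)/\lambda_3$. This is the vector of coefficients of $D$ and $D^2$ in $\psi_k(U)$. Hence $\Var\psi_k(U)=\nabla g_k^t\Sigma\nabla g_k$. The entries of $\Sigma$ result from substituting
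$$
\E(D^s)=\frac{R^s}W\left(\frac{3l}{s+1}+\frac{6m}{s+2}+\frac{12p}{s+3}\right),
$$
which follows from (\ref{dens}), into $\Cov(D^s,D^t)=\E(D^{s+t})-\E(D^s)\E(D^t)$.
\end{pf}

\section{The estimation pathology and its cause}

The normal limit depends on samples for which the denominator in (\ref{est}) is close to $\lambda_d$. The expectation is governed instead by samples for which it is close to zero. We write $T^+$ and $T^-$ for the positive and negative parts of $T$.

\begin{proposition}\label{inf}
{\rm(a)} Let $T$ be any of the three estimators in Theorems \ref{mom2} and \ref{mom3}. Then $\E T^+=\E T^-=\infty$ for every $n\geq1$.

{\rm(b)} In Theorem \ref{mle}, $\PP\{\widehat L_0=\infty\}>0$ for every $n\geq1$. For $n\geq2$ we also have $\E\big(\widehat L_0\,{\mathbb I}_{\{\widehat L_0<\infty\}}\big)=\infty$.
\end{proposition}

Part (a) for $d=2$ contains Proposition 4 of BCCF. The other cases are suggested there without proof.

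\medskip
\begin{pf}
(a) We apply Lemma \ref{pole} below to the ratio (\ref{est}) at a point $(u,\ldots,u)$. For this we need a simple zero $u\in(0,1)$ of $q_d$ with $q_k(u)\neq0$ and $\varphi(u)>0$. For $d=2$ take $u=1/2$, where $q_1=\varphi=1$.

For $d=3$ the zeros of $q_3$ are $(3\pm\sqrt3)/6$, and there $q_1=1\mp\sqrt3$ and $q_2=\pm\sqrt3$. The quadratic $\varphi$ is nonnegative on $(0,1)$, so it has at most one zero in that interval. Thus one of the two points will do.

(b) By (\ref{mono}), $\widehat L_0=\infty$ exactly when $\bar Y\leq0$, that is, when $\bar D\leq R/2$. This event has positive probability. If $\bar Y>0$, then (\ref{mono}) and (\ref{sign}) give $\overline{Y^2}/(L+2\pi R)\leq\bar Y$ for all $L>\widehat L_0$. Hence
$$
(\widehat L_0+2\pi R)\,{\mathbb I}_{\{\widehat L_0<\infty\}}\geq\big(\overline{Y^2}/\bar Y\big)^+\quad\mbox{almost surely}.
$$
As $Y_i=\pi R(2U_i-1)$, Lemma \ref{pole} applies to this ratio at $(\frac14,\frac34,\frac12,\ldots,\frac12)$.
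\end{pf}

\begin{lemma}\label{pole}
Let $G$ and $H$ be polynomials on ${\mathbb R}^n$. Suppose that at some point of $(0,1)^n$ we have $H=0$, $\partial H/\partial u_1\neq0$, $G\neq0$ and $\prod_i\varphi(u_i)>0$. Then $T=(G/H)(U_1,\ldots,U_n)$ satisfies $\E T^+=\E T^-=\infty$.
\end{lemma}

\begin{pf}
Near that point we may use $t=H(u_1,\ldots,u_n)$ as a coordinate in place of $u_1$. On a small box in the new coordinates, with $|t|<\epsilon$, the function $G$ has constant sign, and both $|G|$ and the transformed density $\prod_i\varphi(u_i)/|\partial H/\partial u_1|$ are bounded away from zero. The ratio $G/t$ has opposite signs on the halves $t>0$ and $t<0$ of the box. So each of $\E T^+$ and $\E T^-$ is at least a positive multiple of $\int_0^\epsilon dt/t=\infty$.
\end{pf}

\topic{A comment on the original argument}

The arXiv version of BCCF deduces Proposition 4 from its Lemma 1. The proof of that lemma bounds $\E|\bar X-\nu|^{-1}$ from below by $n\E[(\sum_i|X_i-\nu|)^{-1}]$, where $\nu=\E X_1$. For uniform variables and $n\geq2$ this lower bound is finite, because $(|x|+|y|)^{-1}\leq|xy|^{-1/2}$. The divergence obtained there comes from using the estimate $\PP\{|X_1-\nu|<1/(nt)\}\geq2c/(nt)$ for $t$ near zero, where its right side exceeds one. The conclusion is nevertheless correct, as we have seen. What makes it so is that the denominator vanishes on a whole hypersurface.

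\section{Some final remarks}

Proposition \ref{inf}(a) also holds for every $\tilde a_k$ in every dimension. Indeed, $q_d$ is orthogonal to all polynomials of degree less than $d-1$. It is therefore a multiple of a shifted Legendre polynomial and has $d-1$ simple zeros in $(0,1)$. For $k<d$, the polynomial $q_k$ is not a multiple of $q_d$, so it cannot vanish at all of them. The Brunn--Minkowski inequality gives $V(r+h)^{1/d}\geq V(r)^{1/d}+h\omega_d^{1/d}$ for $r,h>0$, whence $\varphi>0$ on $(0,1)$. So Lemma \ref{pole} applies.

Proposition \ref{ratio} uses only that $a_d$ is known and non-zero. With $c_k=a_dR^{d-k}$ it thus covers, for instance, sets of reach at least $R$ with any known non-zero Euler characteristic.

The proof of Theorem \ref{mle}, on the other hand, relies on the parameter being one-dimensional. Like BCCF, we do not treat the limit law of the maximum likelihood estimators for $d\geq3$.

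\section*{References}

\begin{list}{}{\leftmargin .5cm\itemindent -.5cm\itemsep 0pt}

\item {\sc Berrendero, J.R., Cholaquidis, A., Cuevas, A.} and {\sc Fraiman, R.} (2014). A geometrically motivated parametric model in manifold estimation. arXiv:1411.3145. (Statement numbers refer to this version.)

\item {\sc Cholaquidis, A.} (2026). Curved reentrant corners and polynomial parallel volume. arXiv:2607.24487.

\item {\sc Cholaquidis, A., Cuevas, A.} and {\sc Moreno, L.} (2024). On the notion of polynomial reach: a statistical application. \emph{Electron. J. Stat.}, {\bf 18}, 3437--3460.

\item {\sc Cochran, W.G.} (1977). \emph{Sampling Techniques (3rd edition)}. Wiley, New York.

\item {\sc Cuevas, A.} and {\sc Pateiro-L\'opez, B.} (2018). Polynomial volume estimation and its applications. \emph{J. Statist. Plann. Inference}, {\bf 196}, 174--184.

\item {\sc Daly, A., Hess, S.} and {\sc Train, K.} (2012). Assuring finite moments for willingness to pay in random coefficients models. \emph{Transportation}, {\bf 39}, 19--31.

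\item {\sc Federer, H.} (1959). Curvature measures. \emph{Trans. Amer. Math. Soc.}, {\bf 93}, 418--491.

\item {\sc Huber, P.J.} (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, {\bf 35}, 73--101.

\item {\sc Piegorsch, W.W.} and {\sc Casella, G.} (1985). The existence of the first negative moment. \emph{Amer. Statist.}, {\bf 39}, 60--62.

\item {\sc Provost, S.B.} (2005). Moment-based density approximants. \emph{The Mathematica Journal}, {\bf 9}, 727--756.

\item {\sc Robbins, H.} (1964). The empirical Bayes approach to statistical decision problems. \emph{Ann. Math. Statist.}, {\bf 35}, 1--20.

\end{list}

\end{document}
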